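# ESTIMATING WARPINGS OF LÉVY-DRIVEN STATIONARY FIELDS

Claude

*Autonomous unpublished manuscript*

A stationary field $Y$ on $\mathbb R^d$ is warped by an unknown map $\theta$, and one realization of $Y\circ\theta$ is sampled with mesh $1/N$. For Gaussian $Y$ and $d=1$, Clerc and Mallat estimated the deformation gradient with an error of order $(\log N)N^{-1/5}$. We allow $Y$ to be a moving average of a Lévy noise of unknown law. The kernel is also unknown and has a power singularity, which is radial if $d\ge2$. If $\theta$ is smooth enough relative to this singularity, a single estimator is uniformly consistent, in any dimension, for every noise that is not compound Poisson. This exception is necessary. Suppose next that $d\le2$, that the Lévy measure is regular near the origin, and that the noise satisfies a lower scaling condition. If the scaling exponent and the Hölder regularity $\beta$ of the Jacobian are large enough, a second estimator attains the rate $N^{-d(\beta-1)/(2\beta+d)}$. This rate cannot be improved even for Gaussian fields of known law. The second estimator also applies to the real Gaussian processes of Clerc and Mallat and sharpens their bound.

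*Key words and phrases.* Warping, Lévy noise, moving averages, empirical characteristic function, minimax rate.

## 1. Introduction

A sound emitted by a moving source and a texture seen on a curved surface can both be modeled as $X(x)=Y(\theta(x))$, where $Y$ is stationary. The motion or the shape is encoded in $\theta$, and the law of $Y$ is a nuisance parameter. Affine maps preserve stationarity, so the quantity to recover is the deformation gradient $\Gamma_\theta$, which equals $\theta''/\theta'$ in one dimension.

Clerc and Mallat ([8], Theorem 4.1) estimate $\Gamma_\theta(u)$ from local averages of squared wavelet coefficients. Their error is at most $2(\log N)N^{-1/5}$ with probability tending to one, provided that $d=1$, that $\theta''(u)\ne0$, and that $Y$ is Gaussian with a covariance of power type at the origin. They leave consistency in higher dimensions open. Quadratic variations are also used by Perrin [12] on the line and by Guyon and Perrin [10] in the plane. For isotropic planar fields, Anderes and Stein [2] propose a local likelihood method, and Anderes and Chatterjee [1] prove uniform consistency. All these results concern Gaussian fields.

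For sounds and textures that contain transients, a natural model is a superposition of pulses with random positions and amplitudes, that is, a moving average of a Lévy noise [6]. Averages of squared coefficients then cease to concentrate: they have a random limit governed by the largest pulses [4, 5]. Inference is available in some neighboring problems. Todorov and Tauchen [14] study the scale of locally stable semimartingales, and Basse-O'Connor, Heinrich and Podolskij [3] estimate the relative intermittency of moving averages driven by stable noise. Winkel [16] studies the recovery of the clock of a time-changed Lévy process from a continuous record. Bull [7] estimates this clock from discrete data with logarithms of local empirical characteristic functions, an idea that we borrow. A time change of a Lévy process only multiplies its characteristic exponent, and the increments remain independent. A warping of a moving average changes both the density of the pulses and their apparent amplitude, the latter through an unknown power. The coefficients are moreover dependent.

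We prove three results, for point samples on a grid.

1. Let the kernel have a power singularity of degree $\gamma>-d/2$, radial if $d\ge2$, and let the Jacobian of $\theta$ be $\mathbf C^\beta$ with $\beta>\max(1,\gamma+d/2-1)$. Then one estimator of $\Gamma_\theta$ is uniformly consistent on interior cubes for every noise that is not compound Poisson. No moment or scaling assumption is made. For compound Poisson noise and a compactly supported kernel, no estimator is consistent (Theorem 4.1).

2. Under regularity and lower scaling conditions on the noise, and for $\beta$ large enough, a second estimator converges at a polynomial rate (Theorem 4.2). For $d\le2$, this rate is $N^{-d(\beta-1)/(2\beta+d)}$ under the explicit inequality (22). For example, it is $N^{-1/5}$ when $d=1$, $\theta$ is $\mathbf C^3$, $\gamma\le1$ and the scaling exponent exceeds $5/8$. The theorem also covers all real processes satisfying the hypotheses of [8], Theorem 4.1.

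3. The rate $N^{-d(\beta-1)/(2\beta+d)}$ cannot be improved even when $Y$ is a known fractional Brownian field (Theorem 4.3).

To our knowledge, the first two results are new for non-Gaussian moving averages with an unknown singularity, already when $d=1$.

Section 2 describes the inverse problem. Section 3 shows how a warping transports the energy and the characteristic exponent of fine-scale coefficients. Section 4 constructs the estimators and states the theorems. Proofs are in the appendices.

## 2. Inverse problem

We observe the real field $X=Y\circ\theta$ on the grid $\mathbb G_N=N^{-1}\mathbb Z^d\cap[0,1]^d$. We fix two closed cubes $U$ and $U'$ in $(0,1)^d$, with $U$ in the interior of $U'$. We write $u_0$ for the center of $U$ and $U_\Delta$ for the $\Delta$-neighborhood of $U$.

### 2.1. Deformation gradient

Let $\beta>1$ and $M>1$. The $\mathbf C^\beta$ norm of a function is the maximum of the sup norms of its derivatives of order less than $\beta$ and of the Hölder seminorms, with exponent $\beta+1-\lceil\beta\rceil$, of its derivatives of order $\lceil\beta\rceil-1$. Let $\Theta$ be the set of diffeomorphisms $\theta$ of $\mathbb R^d$ whose Jacobian matrix $J$ satisfies
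$$\det J>0,\qquad \|J\|_{\mathbf C^\beta}\le M,\qquad \|J^{-1}\|_\infty\le M,$$
and such that $|\theta(0)|\le M$. Matrices are measured in operator norm.

Throughout, the law of $Y$ is fixed. The positive constants $c$ and $C$ may depend on it, but not on $N$ or $\theta$. The symbols $O_P$ and $o_P$ are uniform over $\theta\in\Theta$.

The deformation gradient is
$$\Gamma_\theta=(J^{-1}\partial_iJ)_{1\le i\le d}.\tag{1}$$
It determines $\theta$ up to an affine map [8]. We compute it from the lengths
$$\ell_v(x)=|J(x)v|,\qquad v\in\mathcal V=\{v_i,\ v_i+v_j:1\le i,j\le d\},$$
where $(v_i)$ is the canonical basis. These lengths give the metric $G=J^tJ$ by polarization:
$$G_{ij}=\tfrac12\big(\ell_{v_i+v_j}^2-\ell_{v_i}^2-\ell_{v_j}^2\big).\tag{2}$$
The Christoffel symbols of a metric $G$ are
$$(\mathcal C_i[G])_{lj}=\tfrac12\sum_{m}(G^{-1})_{lm}\,(\partial_iG_{mj}+\partial_jG_{mi}-\partial_mG_{ij}).\tag{3}$$
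They are unchanged when $G$ is multiplied by a constant. It will therefore suffice to measure lengths in units of $\ell_0=\ell_{v_1}(u_0)$.

Let $K$ be a smooth function supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. Put $K_\Delta(x)=\Delta^{-d}K(x/\Delta)$. The first assertion below is classical in differential geometry.

**PROPOSITION 2.1.** *We have $\Gamma_\theta=\mathcal C[G]$. Let $\widetilde G$ be a measurable field of symmetric matrices on $U_\Delta$, and let $\varepsilon=\|\widetilde G-\ell_0^{-2}G\|$. If $\Delta$ and $\sup\varepsilon$ are smaller than a suitable constant, then for all $u\in U$,*
$$\big|\mathcal C[K_\Delta\star\widetilde G](u)-\Gamma_\theta(u)\big|\le C\Delta^{\beta-1}+C\Delta^{-d-1}\int_{|x-u|\le\Delta}\varepsilon(x)\,dx.\tag{4}$$

The proof is in Appendix A.

### 2.2. Lévy-driven fields

Let $L$ be a Lévy noise on $\mathbb R^d$, that is, a homogeneous, independently scattered, infinitely divisible random measure [13]. It has a Gaussian variance $\sigma^2\ge0$, a Lévy measure $\nu$ and an arbitrary drift. Its jumps $(y_i,z_i)$ form a Poisson process of intensity $dy\,\nu(dz)$. We consider
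$$Y(x)=\int k(x-y)\,L(dy)+R(x),\qquad k=a\,k_0,\tag{5}$$
under the following assumptions.

- The function $a$ is smooth and compactly supported, with $a(0)=1$.
- The function $k_0$ is not a polynomial, and it is homogeneous of degree $\gamma>-d/2$. If $d\ge2$, then $k_0(x)=|x|^\gamma$. If $d=1$, then $k_0(x)=(a_+\mathbb 1_{x>0}+a_-\mathbb 1_{x<0})|x|^\gamma$.
- The paths of $R$ are locally $\mathbf C^{\beta+1}$. The field $R$ may depend on $L$ in any way.

The integral in (5) is a strictly stationary field. We write
$$h=2\gamma+d>0.$$
None of $a$, $k_0$, $\gamma$, $\sigma$, $\nu$ and $R$ is known.

**EXAMPLE 1.** The term $R$ accommodates kernels with unbounded support. Examples are the Ornstein–Uhlenbeck kernel $e^{-x}\mathbb 1_{x>0}$, the kernels $x^\gamma e^{-x}\mathbb 1_{x>0}$, and the Matérn kernels with Fourier transform $(1+|\omega|^2)^{-(\gamma+d)/2}$ when $\gamma$ is not an even integer. Up to a constant factor, each is the sum of a kernel $ak_0$ and a Schwartz function. The convolution of the latter with $L$ has smooth paths, for instance when $L$ has finite variance.

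The amount of noise visible at amplitude $1/\xi$ is measured by
$$A(\xi)=\sigma^2\xi^2+\int(1-e^{-\xi^2z^2})\,\nu(dz),\qquad 0\le\xi A'(\xi)\le2A(\xi).\tag{6}$$
The last inequality follows from $xe^{-x}\le1-e^{-x}$. We call $L$ *compound Poisson* if $\sigma=0$ and $\nu(\mathbb R)<\infty$. In all other cases, $A(\xi)\to\infty$ as $\xi\to\infty$.

Rates of convergence require more. Let $0<\alpha<1$. We say that $L$ is *regular with exponent $\alpha$* if two conditions hold. First, in a punctured neighborhood of the origin, $\nu$ has a smooth density $f\ge0$ with
$$|z^jf^{(j)}(z)|\le C_jf(z)\qquad\text{for all }j\ge1.\tag{7}$$
Second,
$$A(\lambda\xi)\ge c\lambda^\alpha A(\xi)>0\qquad\text{for all }\lambda\ge1,\ \xi\ge1.\tag{8}$$
Condition (8) is the weak lower scaling condition of Lévy process theory; see [9].

**EXAMPLE 2.** Gaussian white noise and normal inverse Gaussian noise are regular with every exponent $\alpha<1$. Stable and exponentially tempered stable noises of index $\alpha_0$, symmetric or not, are regular with every $\alpha<1$ such that $\alpha\le\alpha_0$. The same holds for the density $|z|^{-1-\alpha_0}(2+\sin\log|z|)$, which is not locally stable. Regularity is preserved by independent sums and by the addition of any independent compound Poisson noise.

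### 2.3. Gaussian fields

The Gaussian processes of [8] are specified by their covariance rather than by a kernel. To include them, we say that $Y$ satisfies *condition* (G) if it is Gaussian with constant mean and
$$\mathbb E|Y(x)-Y(y)|^2=2|x-y|^h\eta(x-y),\qquad0<h<2,\quad\eta(0)>0,\tag{9}$$
where $\eta$ has $m$ continuous derivatives near $0$ and one of the following holds:

(i) $h+d<m\le\beta+1$;

(ii) $d=1$, $m=\beta=2$ and $h<3/2$.

Under (G), we put $\gamma=(h-d)/2$.

## 3. Transport of energy and of characteristic exponents

### 3.1. Tangent atoms

Fix an integer $p\ge\beta+1$ and put $c_l=(-1)^{p-l}\binom pl$. As in the theory of generalized quadratic variations [11], our coefficients are differences of order $p$:
$$W_v(x)=\sum_{l=0}^pc_lX(x+lsv),\qquad x\in\mathbb G_N\cap U',\quad v\in\mathcal V.$$
The scale $s$ is a small multiple of $1/N$.

For the rest of this section, $Y$ is given by (5) and
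$$q:=p-\gamma-1>d+1.$$
Let $L^\theta(B)=L(\theta(B))$. This noise has the characteristics of $L$ with respect to the measure $\det J(y)\,dy$. We have
$$W_v(x)=s^\gamma\int g_x\Big(\frac{y-x}s\Big)L^\theta(dy)+O_P(s^{\beta+1}),\tag{10}$$
where the remainder comes from $R$ and is uniform in $x$, and
$$g_x(t)=s^{-\gamma}\sum_lc_l\,k\big(\theta(x+lsv)-\theta(x+st)\big).$$
Since $\sum c_l=0$, the drift of $L$ does not affect the integral in (10), and we may choose it freely.

Replacing $\theta$ by its tangent map and $k$ by $k_0$ leads to
$$g_x^0(t)=\sum_lc_l\,k_0\big(J(x)(lv-t)\big),\qquad g(t)=\sum_lc_l\,k_0(lv_1-t).$$
The function $g$ is nonzero, because exactly one of its terms is singular at $t=0$. Substitute $J(x)t=\ell_v(x)Ot'$, where $O$ is a rotation that maps $v_1$ to the direction of $J(x)v$. For every function $F$ for which the integrals exist, this gives
$$\det J(x)\int F(g_x^0(t))\,dt=\ell_v(x)^d\int F\big(\ell_v(x)^\gamma g(t)\big)\,dt.\tag{11}$$
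The approximation error is controlled by the envelope
$$\bar g(t)=\mathbb 1_{|t|\le4p}\sum_{l=0}^p|t-lv|^\gamma+(1+|t|)^{-q}.$$

**PROPOSITION 3.1** (Tangent approximation). *For small $s$, we can write $g_x=g_x^1+g_x^2$, where both terms vanish for $|t|>C/s$, and*
$$|g_x^0|\le C\bar g,\qquad|g_x^1-g_x^0|\le Cs\,\bar g,\qquad|g_x^2(t)|\le Cs^\beta|t|^{\gamma-1}\mathbb 1_{|t|>4p}.\tag{12}$$

This proposition and the next are proved in Appendix B.

### 3.2. Energy

Let $\mathcal M$ be the quadratic variation of $L^\theta$, and define
$$\mathcal M(B)=\sigma^2\operatorname{vol}\theta(B)+\sum_{y_i\in\theta(B)}z_i^2,\qquad\rho_v=\frac{\ell_v^h}{\det J},\qquad\mu_v(B)=\int_B\rho_v\,d\mathcal M.$$
We divide $U'$ into $\lceil\log N\rceil^{3d}$ congruent cubes, called *blocks*, and put
$$S_v(B)=\sum_{x\in\mathbb G_N\cap B}W_v(x)^2,\qquad Q_v(B)=\frac{S_v(B)}{N^ds^h\|g\|_2^2}.$$

**PROPOSITION 3.2** (Energy). *Let $s=\lfloor\sqrt N\rfloor/N$ and suppose that $\beta+1>h/2$. There is $b>0$ such that*
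$$\sum_{\text{blocks }B}|Q_v(B)-\mu_v(B)|=O_P(N^{-b}).\tag{13}$$

This is a quantitative, warped counterpart of the limit theorems in [3–5]. When $\nu\ne0$, the limit is random, so the concentration used in [8] is lost. The warping can still be recovered from the distribution of the mass of $\mu_v$ among small blocks.

### 3.3. Characteristic exponents

Let $\Psi$ be the characteristic exponent of $L$. In view of (10) and (11), the characteristic exponent of $W_v(u)$ at frequency $\xi$ should be close to
$$(s\ell)^d\int\Psi\big(\xi(s\ell)^\gamma g(t)\big)\,dt,\qquad\ell=\ell_v(u).$$
Lemma C.3 gives the precise statement that we need. After rescaling the frequency, this expression has the form
$$\Lambda(\ell,w)=\ell^d\phi(w\ell^\gamma).\tag{14}$$
Whatever the profile $\phi$, such a function satisfies
$$\Lambda(e^\tau\ell,w)=e^{d\tau}\Lambda(\ell,e^{\gamma\tau}w).\tag{15}$$
Along $\ell=\ell_v(u)$, this is the integrated form of the transport equation
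$$\nabla_u\Lambda=(\nabla\log\ell_v)\,(d\,\Lambda+\gamma w\,\partial_w\Lambda).$$
For $d=1$ and $\phi(w)=w^2$, it reduces to the leading order of the scale transport equation in [8].

Relation (15) can be inverted without knowing $\phi$. If $\phi>0$ and $0\le w\phi'(w)\le2\phi(w)$, then
$$\frac{\partial\log\Lambda}{\partial\log\ell}\ge\min(d,\,d+2\gamma)=\min(d,h)>0.\tag{16}$$
Thus the change in the density of the pulses and the change in their amplitude never cancel.

## 4. Estimation of warpings

Both estimators measure a function of the form (14), solve (15) for the length ratios, and apply Proposition 2.1. By *the root* of an equation, we mean its real solution of smallest absolute value, the positive one in case of a tie. If some step is undefined, the estimator is set to zero.

### 4.1. Arbitrary noise

Take $s=\lfloor\sqrt N\rfloor/N$. For a rectangle $I\subset U'$, let $I^\circ$ be the union of the blocks contained in $I$. The statistic
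$$\widehat Z(I,w)=\sum_{B\subset I}\Big[1-\exp\Big(-(w\log N)^2\frac{S_{v_1}(B)}{S_{v_1}(U')}\Big)\Big]$$
is a soft count of the blocks that carry appreciable energy. Put
$$\hat h=\log_2\frac{S_{2v_1}(U')}{S_{v_1}(U')},\qquad\hat\gamma=\frac{\hat h-d}2,\qquad\hat\delta=\widehat Z(U',1)^{-1/(2(d+1)(d+2))}.$$
Let $I_u$ be the cube of side $\hat\delta$ centered at $u$. Let $\widetilde G_1(u)$ be the matrix obtained from (2) with the lengths $(S_v(I_u^\circ)/S_{v_1}(I_u^\circ))^{1/\hat h}$. Define
$$\widehat D(u)=(\det\widetilde G_1(u))^{1/2},\qquad\widehat\Lambda(u,w)=\frac{\widehat Z(I_u,w\widehat D(u)^{1/2})}{\hat\delta^d\,\widehat D(u)}.$$
Finally, let $\hat\tau(u)$ be the root of
$$e^{d\tau}\widehat\Lambda(u_0,e^{\hat\gamma\tau})=\widehat\Lambda(u,1),$$
and set
$$\widehat\Gamma=\mathcal C\big[K_\Delta\star(e^{2\hat\tau}\widetilde G_1)\big],\qquad\Delta=\hat\delta^{1/2}.\tag{17}$$
The only tuning parameters are $p$ and $K$.

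**THEOREM 4.1** (Consistency, arbitrary noise). *Let $d\ge1$ and let $Y$ be given by* (5). *Suppose that $\beta>\max(1,h/2-1)$, $p\ge\beta+1$ and $p>\gamma+d+2$.*

(a) *If $L$ is not compound Poisson, the estimator* (17) *satisfies*
$$\sup_{u\in U}|\widehat\Gamma(u)-\Gamma_\theta(u)|=o_P(1).$$

(b) *If $L$ is compound Poisson and $R=0$, then for each $u\in U$, no estimator of $\Gamma_\theta(u)$ is consistent for all $\theta\in\Theta$, even when the law of $Y$ is known.*

All theorems of this section are proved in Appendix C.

### 4.2. Rates of convergence

To use the full resolution, we now take $s=1/N$. For $u\in U_\Delta$, define
$$\hat\varphi_v(u,\xi)=N^{-d}\sum_{x\in\mathbb G_N}K_\Delta(u-x)\,e^{i\xi W_v(x)},$$
$$\widehat\Lambda_v(u,\xi)=-3\int_0^1(1-r)^2\log\max\big(|\hat\varphi_v(u,r\xi)|,N^{-1}\big)\,dr.$$
The weight $(1-r)^2$ is chosen so that the averaged exponent satisfies (16).

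Let $\hat\xi$ be the smallest $\xi\ge0$ such that $\widehat\Lambda_{v_1}(u_0,\xi)=1$. Doubling the direction doubles the length, which calibrates $\gamma$. We therefore let $\hat\gamma$ be the root, in the variable $\gamma'$, of
$$2^d\,\widehat\Lambda_{v_1}(u_0,2^{\gamma'}\hat\xi)=\widehat\Lambda_{2v_1}(u_0,\hat\xi).\tag{18}$$
Let $\hat\tau_v(u)$ be the root of
$$e^{d\tau}\,\widehat\Lambda_{v_1}(u_0,e^{\hat\gamma\tau}\hat\xi)=\widehat\Lambda_v(u,\hat\xi).\tag{19}$$
Let $\widetilde G$ be given by (2) with the lengths $e^{\hat\tau_v}$, and set $\widehat\Gamma=\mathcal C[K_\Delta\star\widetilde G]$.

**THEOREM 4.2** (Rates of convergence). *Let $d\ge1$, $\beta>1$ and $p\ge\beta+1$. Suppose that one of the following holds.*

- *The field $Y$ is given by* (5), *the noise $L$ is regular with exponent $\alpha$, and*
$$p>\gamma+1+\frac{d(d+2)}\alpha,\qquad0<\kappa<\min\Big\{\alpha,\ \beta+1-\max(\gamma,1)-\frac d\alpha\Big\}.$$
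- *The field $Y$ satisfies* (G), *and $\kappa=1$.*

*If $\Delta=\max\{N^{-d/(2\beta+d)},N^{-\kappa/\beta}\}$, then for each $u\in U$,*
$$|\widehat\Gamma(u)-\Gamma_\theta(u)|=O_P(\Delta^{\beta-1}).\tag{20}$$
*If $\Delta=\max\{(N^{-d}\log N)^{1/(2\beta+d)},N^{-\kappa/\beta}\}$, then*
$$\sup_{u\in U}|\widehat\Gamma(u)-\Gamma_\theta(u)|=O_P(\Delta^{\beta-1}).\tag{21}$$

In the Lévy case, suppose that
$$\frac{d\beta}{2\beta+d}<\min\Big\{\alpha,\ \beta+1-\max(\gamma,1)-\frac d\alpha\Big\}.\tag{22}$$
We may then take $\kappa=d\beta/(2\beta+d)$. The bandwidths no longer depend on the law of $Y$, and the rates in (20) and (21) become
$$r_N=N^{-d(\beta-1)/(2\beta+d)}\qquad\text{and}\qquad r_N^*=(N^{-d}\log N)^{(\beta-1)/(2\beta+d)}.$$
Inequality (22) holds if $d=1$, $\beta=2$, $\gamma\le1$ and $\alpha>5/8$. It also holds for a suitable $\alpha$ if $d\le2$, $\beta\ge d+\max(\gamma,1)$ and $L$ is regular with every exponent below one. Under (G), the rates are $r_N$ and $r_N^*$ whenever $d\le2$.

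**REMARK 4.1.** Theorem 4.1 of [8] uses a wavelet with $p_0$ vanishing moments. It assumes that $2p_0-h>1/2$, $\eta\in\mathbf C^{2p_0}$ and $\theta\in\mathbf C^3\cap\mathbf C^{2p_0}$. These hypotheses force $h<2$: a nonzero variogram cannot be $o(|x|^2)$, and for $h=2$ the wavelet integral required there to be nonzero vanishes, because $p_0\ge2$. On a compact interval, $\theta$ agrees with an element of some class $\Theta$.

If $p_0=1$, a real process of this kind satisfies (G)(ii). Then (20) gives the rate $N^{-1/5}$ and (21) gives the uniform rate $(\log N/N)^{1/5}$. Both are $o((\log N)N^{-1/5})$, and the condition $\theta''(u)\ne0$ is not needed. If $p_0\ge2$, then (G)(i) holds with $m=3$ and $\beta=2p_0-1$, and the pointwise rate is $N^{-(2p_0-2)/(4p_0-1)}$.

### 4.3. Lower bound

**THEOREM 4.3** (Optimality). *Let $d\ge1$, $\beta>1$ and $0<h<2$. Let $Y$ be either the fractional Brownian field, which satisfies* (9) *with $\eta=1$ and $Y(0)=0$, or the centered stationary Gaussian field with spectral density $(1+|\omega|^2)^{-(h+d)/2}$. There is $c>0$ such that, for large $N$, every estimator $\widehat\Gamma$ and every $u\in U$ satisfy*
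$$\sup_{\theta\in\Theta}\operatorname{Prob}\big\{|\widehat\Gamma(u)-\Gamma_\theta(u)|\ge c\,r_N\big\}\ge c,\qquad\sup_{\theta\in\Theta}\operatorname{Prob}\Big\{\sup_U|\widehat\Gamma-\Gamma_\theta|\ge c\,r_N^*\Big\}\ge c.$$

For $d\le2$, the second field has the form (5) with Gaussian noise, by Example 1. Under (22), an unknown non-Gaussian law can thus be handled at the best rate available for these known Gaussian laws. We do not claim that this rate is optimal for each individual non-Gaussian law. We also do not determine the optimal rate for Lévy noises that are not regular or that violate (22).

## APPENDIX A

### Proofs of Section 2

**PROOF OF PROPOSITION 2.1.** Since $G_{ij}=\partial_i\theta\cdot\partial_j\theta$, the last factor in (3) equals $2\,\partial_m\theta\cdot\partial_i\partial_j\theta$. Hence $\mathcal C_i[G]=G^{-1}J^t\partial_iJ=J^{-1}\partial_iJ$.

The metric $G_0=\ell_0^{-2}G$ is uniformly positive definite and bounded in $\mathbf C^\beta$. By the moment conditions on $K$, the function $K_\Delta\star G_0-G_0$ and its gradient are $O(\Delta^{\beta-1})$. The function $K_\Delta\star(\widetilde G-G_0)$ and its gradient are bounded at $u$ by the last term of (4). The smallness assumption keeps $K_\Delta\star\widetilde G$ uniformly positive definite. Since (3) is linear in the gradient, (4) follows. $\square$

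## APPENDIX B

### Proofs of Section 3

**PROOF OF PROPOSITION 3.1.** For $|t|\le4p$, put $g_x^1=g_x$. We have
$$\theta(x+lsv)-\theta(x+st)=s\bar J_l(lv-t),$$
where $\bar J_l=J(x)+O(s)$ is the mean of $J$ over a segment. The form of $k_0$ and the condition $a(0)=1$ give
$$s^{-\gamma}k\big(s\bar J_l(lv-t)\big)=(1+O(s))\,k_0\big(J(x)(lv-t)\big).$$
This proves (12) for $|t|\le4p$.

Now let $|t|>4p$, $y=x+st$ and $r=s|t|$. For $0\le\tau\le ps$, the distance from $x+\tau v$ to $y$ lies in $[r/2,3r/2]$. Let $P$ be the Taylor polynomial of degree $\lceil\beta\rceil$ of $\tau\mapsto\theta(x+\tau v)$ at $0$. Its error on $[0,ps]$ is $O(s^{\beta+1})$. Put
$$w(\tau)=P(\tau)-\theta(y),\qquad w_0(\tau)=J(x)(x+\tau v-y),\qquad g_x^1(t)=s^{-\gamma}\sum_lc_l\,k(w(ls)).$$
Since $\theta$ is bi-Lipschitz, $|w|$ and $|w_0|$ are comparable to $r$. In particular, $g_x$ and $g_x^1$ vanish when $r$ exceeds a constant $C_0$.

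On bounded sets, $|D^jk(w)|\le C|w|^{\gamma-j}$ and $|D^j(k-k_0)(w)|\le C|w|^{\gamma+1-j}$. The mean value theorem gives
$$|g_x-g_x^1|\le Cs^{-\gamma}s^{\beta+1}r^{\gamma-1}=Cs^\beta|t|^{\gamma-1}.$$

Next, $w=w_0+O(r^2)$, $w'=w_0'+O(s)$, and the higher derivatives of $w$ are bounded. For $r\le C_0$, the chain rule yields
$$(k\circ w)^{(p)}=D^pk(w)[w',\dots,w']+O(r^{\gamma+1-p})=(k_0\circ w_0)^{(p)}+O(r^{\gamma+1-p}).$$
The second equality follows from the mean value theorem when $r$ is small, and from the boundedness of all terms otherwise. For $r>C_0$, the first and last expressions still agree, because $k\circ w=0$ and $(k_0\circ w_0)^{(p)}=O(r^{\gamma-p})$.

A difference of order $p$ is $s^p$ times an average of the $p$th derivative. Therefore $|g_x^1-g_x^0|\le Cs|t|^{-q}$ and $|g_x^0|\le C|t|^{\gamma-p}$. $\square$

**PROOF OF PROPOSITION 3.2.** By (10) and Minkowski's inequality, $R$ changes each $Q_v(B)^{1/2}$ by $O_P(s^{\beta+1-h/2})$, uniformly in $B$. Since $\mu_v(U')=O_P(1)$, it suffices to treat $R=0$.

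The data then depend only on the noise in a fixed ball. With probability arbitrarily close to one, this ball contains no jump above a sufficiently high fixed level. We may therefore assume that $\nu$ has bounded support and that $L$ is centered. The number of blocks is a power of $\log N$, so it is enough to bound $\mathbb E|Q_v(B)-\mu_v(B)|$ by a negative power of $N$ whose exponent does not depend on $\nu$.

By (12) and the assumption $\beta+1>h/2$,
$$\|g_x-g_x^0\|_2\le Cs+Cs^\beta\Big(\int_{4p}^{C/s}r^{h-3}\,dr\Big)^{1/2}\le Cs^c.$$
Let $\delta$ be small. Let $\chi_\delta$ be a cutoff with values in $[0,1]$ and Lipschitz constant $C/\delta$. We choose it equal to $0$ within distance $\delta$ of the points $lv$ and for $|t|\ge2/\delta$. We choose it equal to $1$ where $|t|\le1/\delta$ and these distances exceed $2\delta$. The function $g_x^*=\chi_\delta g_x^0$ satisfies $\|g_x^*-g_x^0\|_2\le C\delta^c$. It is bounded and Lipschitz in $(x,t)$, with constants at most $\delta^{-C}$.

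Let $W^*(x)$ be the first term of (10) with $g_x^*$ in place of $g_x$. The $L^2$ isometry and the Cauchy–Schwarz inequality give
$$s^{-h}\,\mathbb E|W_v(x)^2-W^*(x)^2|\le C(s^c+\delta^c).$$

Put $T^*(x)=s^{2\gamma}\int g_x^*((y-x)/s)^2\,\mathcal M(dy)$. Let $\kappa_2$ and $\kappa_4$ be the second and fourth cumulants of $W^*(x)$. Then $W^{*2}$ and $T^*$ both have mean $\kappa_2$, and
$$\operatorname{Var}(W^{*2})=2\kappa_2^2+\kappa_4,\qquad\operatorname{Var}(T^*)=\operatorname{Cov}(W^{*2},T^*)=\kappa_4.$$
Thus $W^{*2}-T^*$ is centered, with variance $2\kappa_2^2\le Cs^{2h}$. Its values at points more than $4s/\delta$ apart are independent. Consequently,
$$N^{-d}s^{-h}\,\mathbb E\Big|\sum_{x\in\mathbb G_N\cap B}\big(W^*(x)^2-T^*(x)\big)\Big|\le C(s/\delta)^{d/2}.$$

The remaining contribution to $Q_v(B)$ is $\int H\,d\mathcal M$, where
$$H(y)=\|g\|_2^{-2}(Ns)^{-d}\sum_{x\in\mathbb G_N\cap B}g_x^*\big((y-x)/s\big)^2\le\delta^{-C}.$$
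Suppose that $y$ is at distance more than $2s/\delta$ from $\partial B$. If $y\notin B$, then $H(y)=0$. If $y\in B$, replace $g_x^*$ by $g_y^*$. The sum becomes a Riemann sum of mesh $1/(Ns)$, and (11) gives
$$H(y)=\frac{\|g_y^*\|_2^2}{\|g\|_2^2}+O(\delta^{-C}N^{-1/2})=\rho_v(y)+O(\delta^c+\delta^{-C}N^{-1/2}).$$
The excluded layer has volume $O(s/\delta)$, and $\mathbb E\mathcal M(dy)\le C\,dy$. Taking $\delta=N^{-\epsilon}$ with $\epsilon>0$ small enough proves (13). $\square$

## APPENDIX C

### Proofs of Section 4

We repeatedly use the following consequence of the intermediate value theorem.

**LEMMA C.1.** *Let $F'\ge c>0$ on $[-T-1,T+1]$, and let $F(\tau^*)=0$ with $|\tau^*|\le T$. Let $\widehat F$ be continuous on $\mathbb R$, with $|\widehat F-F|\le\epsilon<c$ on that interval. Then the root of $\widehat F$ exists and lies within $\epsilon/c$ of $\tau^*$.*

Indeed, $\widehat F$ changes sign on the interval, so its root belongs to the interval. At any zero of $\widehat F$ in the interval, $|F|\le\epsilon$.

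**PROOF OF THEOREM 4.1.** (a) Put $\xi=\log N$ and $n=A(\xi)$. Then $n\to\infty$, and $n\le C\xi^2$ by (6). The side of a block is thus at most $Cn^{-3/2}$. Write $\ell$, $\rho$ and $\mu$ for $\ell_{v_1}$, $\rho_{v_1}$ and $\mu_{v_1}$. Define
$$Z(I,w)=\sum_{B\subset I}\big(1-e^{-w^2\xi^2\mu(B)}\big),\qquad\bar Z(I,w)=\int_IA\big(w\xi\rho(y)^{1/2}\big)\det J(y)\,dy.$$

Let $w$ range over a fixed compact interval of $(0,\infty)$. By (6), the integrand of $\bar Z$ is comparable to $n$, and it is Lipschitz in $(y,w)$ with constant $Cn$. The exponential formula for Poisson processes gives $\mathbb Ee^{-w^2\xi^2\mu(B)}=e^{-\bar Z(B,w)}$, and $\bar Z(B,w)\le Cn^{-1/2}$. The terms of $Z$ are independent and lie in $[0,1]$. Hence
$$|\mathbb EZ-\bar Z|\le Cn^{1/2},\qquad\operatorname{Var}Z\le Cn.$$

Let $\epsilon=n^{-1/(2d+4)}$. Restrict $w$ and the corners of $I$ to grids whose mesh is of order $\epsilon$. This leaves $O(\epsilon^{-2d-1})$ pairs $(I,w)$. By Chebyshev's inequality, the probability that $|Z-\mathbb EZ|>\epsilon n$ for one of them is $O(\epsilon^{-2d-3}/n)=O(\epsilon)$. Both $Z$ and $\bar Z$ increase with $I$ and $w$, so
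$$\sup_{I,w}|Z(I,w)-\bar Z(I,w)|=O_P(\epsilon n).\tag{23}$$

The set $\theta(U')$ contains a ball of fixed radius and lies in a fixed ball. The quadratic variation of $L$ on a ball is almost surely finite and positive. By (13), $\hat w=Q_{v_1}(U')^{-1/2}$ and its inverse are therefore $O_P(1)$. Again by (13),
$$\sup_{I,w}|\widehat Z(I,w)-Z(I,w\hat w)|=O_P(\xi^2N^{-b}).$$
It follows that $\widehat Z(U',1)$ is of exact order $n$ in probability, and that $\hat\delta$ is of exact order $\epsilon^{1/(d+1)}$. In particular, $\hat\delta\to0$, $n\hat\delta^d\to\infty$ and $1/\hat\delta=O_P(\log N)$. Since (23) is uniform over rectangles, we obtain
$$\hat\delta^{-d}\widehat Z(I_u,w)=A\big(w\hat w\xi\rho(u)^{1/2}\big)\det J(u)+O_P(n\hat\delta).\tag{24}$$
This estimate and those below are uniform in $u\in U_\Delta$.

We have $\mu_{2v_1}=2^h\mu$, so $\hat h-h=O_P(N^{-b})$. The ratio $\mu_v(I_u^\circ)/\mu(I_u^\circ)$ is a weighted mean of $(\ell_v/\ell)^h$ over $I_u^\circ$. Moreover, (23) shows that, with probability tending to one, $\xi^2\mu(I_u^\circ)\ge Z(I_u,1)\ge1$ for all $u$. Hence (13) allows us to replace $\mu_v$ by $Q_v$ in this ratio. This gives
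$$\widetilde G_1=\ell^{-2}G+O_P(\hat\delta),\qquad\widehat D=\ell^{-d}\det J+O_P(\hat\delta).$$
Since $\rho\,\ell^{-d}\det J=\ell^{2\gamma}$, (24) becomes
$$\widehat\Lambda(u,w)=n\Lambda(\ell(u),w)+O_P(n\hat\delta),$$
where $\Lambda$ is given by (14) with $\phi(w)=A(w\hat w\xi)/n$.

Apply Lemma C.1 to
$$F(\tau)=\Lambda(e^\tau\ell_0,1)-\Lambda(\ell(u),1),\qquad\widehat F(\tau)=n^{-1}\big[e^{d\tau}\widehat\Lambda(u_0,e^{\hat\gamma\tau})-\widehat\Lambda(u,1)\big].$$
When $\hat w$ stays in a compact subset of $(0,\infty)$, (6) and (16) bound $F'$ from below on compact intervals. By (15), $\widehat F-F=O_P(\hat\delta)$ on these intervals. Thus $\hat\tau=\log(\ell/\ell_0)+O_P(\hat\delta)$, and $e^{2\hat\tau}\widetilde G_1=\ell_0^{-2}G+O_P(\hat\delta)$. Proposition 2.1 now bounds the uniform error by $O_P(\hat\delta^{(\beta-1)/2}+\hat\delta^{1/2})=o_P(1)$.

(b) With a positive probability that does not depend on $N$, the noise has no jump in the fixed ball on which the data depend. On this event, all samples equal one deterministic constant, whatever $\theta\in\Theta$. An estimator therefore cannot be consistent for two warpings that have different gradients at $u$. Such warpings exist in $\Theta$ because $M>1$. $\square$

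**PROOF OF THEOREM 4.2.** Let $n=(N\Delta)^d$. We first normalize the coefficients.

In the Lévy case, let $\zeta$ solve $A(\zeta)=N^d$, and put $\xi_N=\zeta N^\gamma$. Then $\zeta\to\infty$, and $\zeta\le CN^{d/\alpha}$ by (8). Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ near $0$, and supported in a subinterval of $[-1,1]$ on which (7) holds. Let $\bar\nu_N$ and $\nu_N$ be the images of $N^{-d}\mathbb 1_{[-1,1]}\nu$ and $N^{-d}\chi\nu$ under $z\mapsto\zeta z$. With $\sigma_N^2=N^{-d}\zeta^2\sigma^2$, define
$$\psi(w)=\tfrac12\sigma_N^2w^2+\int\big(1-e^{iwz}+iwz\mathbb 1_{|z|\le1}\big)\,\nu_N(dz),\qquad\Phi(w)=\int\psi(wg(t))\,dt.$$
These functions depend on $N$ and need not converge.

Under (G), put $\Phi(w)=w^2$ and $\xi_N^2=2N^h/(b_h\eta(0))$, where $b_h=-\sum_{l,l'}c_lc_{l'}|l-l'|^h$. The number $b_h$ is positive, being the variance of a difference of order $p$ of fractional Brownian motion. In this case, $\alpha$ denotes any number in $(0,1)$.

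In both cases, let
$$\phi(w)=3\int_0^1(1-r)^2\operatorname{Re}\Phi(rw)\,dr,\qquad\varphi(\ell,w)=\exp\big(-\ell^d\Phi(w\ell^\gamma)\big),$$
and define $\Lambda$ by (14). The next two lemmas are proved at the end of this appendix.

**LEMMA C.2.** *For every $j\ge0$ and $w>0$, we have $|w^j\Phi^{(j)}(w)|\le C_j(w^\alpha+w^2)$. Moreover, for each $T$, if $N$ is large and $w\ge1/T$, then*
$$c\min(w^\alpha,w^2)\le w\phi'(w)\le2\phi(w).\tag{25}$$
*The constants $c$ and $C_j$ do not depend on $T$ or $N$.*

**LEMMA C.3.** *Fix $T$. For $u\in U_\Delta$, $v\in\mathcal V$ and $0\le w\le T$,*
$$|\hat\varphi_v(u,w\xi_N)-\varphi(\ell_v(u),w)|\le\epsilon^*+\epsilon_v(u,w),$$
*where $\epsilon^*=O_P(\Delta^\beta+N^{-\kappa}+n^{-1/2})$ and*
$$\sup_{u,w}\mathbb E\,\epsilon_v(u,w)\le Cn^{-1/2},\qquad\sup_{u,w}\epsilon_v(u,w)=O_P\big((\log N/n)^{1/2}\big).$$

By Lemma C.2, $|\varphi(\ell_v(u),w)|$ is bounded away from zero for $w\le T$. Lemma C.3 then shows that $\widehat\Lambda_v(u,w\xi_N)-\Lambda(\ell_v(u),w)=o_P(1)$, uniformly in $u$ and $w\in[0,T]$. It also shows that, with probability tending to one, for all $u$ and all $w\in[1/T,T]$,
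$$|\widehat\Lambda_v(u,w\xi_N)-\Lambda(\ell_v(u),w)|\le C\epsilon(u),\qquad\epsilon(u)=\epsilon^*+\sum_v\int_0^T\epsilon_v(u,w')\,dw'.\tag{26}$$

By Lemma C.2, there is a constant $T_0$ such that $\Lambda(\ell_0,w)\le1/2$ for $w\le1/T_0$ and $\Lambda(\ell_0,T_0)\ge2$. Hence $\hat w=\hat\xi/\xi_N$ lies in $[1/T_0,T_0]$ with probability tending to one. We now fix $T$ large in terms of $T_0$, $\gamma$ and $M$.

The function
$$\gamma'\mapsto2^d\Lambda(\ell_0,2^{\gamma'}\hat w)-\Lambda(2\ell_0,\hat w)$$
vanishes at $\gamma$. By (25), its derivative is bounded below on $[-|\gamma|-1,|\gamma|+1]$. Lemma C.1, (18) and (26) give $|\hat\gamma-\gamma|\le C\epsilon(u_0)$.

Similarly, the function
$$\tau\mapsto\Lambda(e^\tau\ell_0,\hat w)-\Lambda(\ell_v(u),\hat w)$$
vanishes at $\log(\ell_v(u)/\ell_0)$, which is bounded in terms of $M$. By (16) and (25), its derivative is bounded below on compact intervals. By (15), (26) and the bound on $\hat\gamma$, it is within $C(\epsilon(u)+\epsilon(u_0))$ of the difference of the two sides of (19). Lemma C.1 and (2) yield
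$$\|\widetilde G(u)-\ell_0^{-2}G(u)\|\le C(\epsilon(u)+\epsilon(u_0)),\qquad u\in U_\Delta.$$

We conclude with Proposition 2.1, which applies because $\sup\epsilon=o_P(1)$. For the first bandwidth, $N^{-\kappa}$ and $n^{-1/2}$ are at most $\Delta^\beta$. By Markov's inequality, $\epsilon(u_0)$ and the mean of $\epsilon$ over the ball of center $u$ and radius $\Delta$ are then $O_P(\Delta^\beta)$. This proves (20). For the second bandwidth, $(\log N/n)^{1/2}\le\Delta^\beta$, so $\sup\epsilon=O_P(\Delta^\beta)$. This proves (21). $\square$

**PROOF OF THEOREM 4.3.** Let $V$ be a smooth vector field supported in the unit ball and equal to $(x_1^2,0,\dots,0)$ near the origin. Let $(\vartheta_t)$ be its flow. For $u\in U$, put
$$\theta_u(x)=u+\Delta\,\vartheta_t\big((x-u)/\Delta\big),\qquad t=\epsilon\Delta^\beta.$$
If $\epsilon$ is a small constant, then $\theta_u\in\Theta$. This map is the identity outside the ball of center $u$ and radius $\Delta$. One entry of $\Gamma_{\theta_u}(u)$ equals $2\epsilon\Delta^{\beta-1}$, whereas $\Gamma_{\mathrm{id}}=0$. We claim that the laws of the samples satisfy
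$$\operatorname{KL}(P_{\theta_u},P_{\mathrm{id}})\le Ct^2(N\Delta)^d.\tag{27}$$

Let $H=(h+d)/2$ and $\lambda(\omega)=(\varkappa^2+|\omega|^2)^{H/2}$, with $0\le\varkappa\le1$. For a real Schwartz function $F$, write $\|F\|_\varkappa=\|\lambda(D)F\|_2$, where $\lambda(D)$ is the Fourier multiplier. We first prove, by the usual commutator argument for transport equations, that
$$\|F\circ\vartheta_t\|_\varkappa\le e^{C|t|}\|F\|_\varkappa\qquad\text{for all real }t,\tag{28}$$
uniformly in $\varkappa$. The function $F_t=F\circ\vartheta_t$ solves $\partial_tF_t=V\cdot\nabla F_t$. An integration by parts gives
$$\Big|\frac d{dt}\|F_t\|_\varkappa^2\Big|\le\|\operatorname{div}V\|_\infty\|F_t\|_\varkappa^2+2\|F_t\|_\varkappa\,\big\|[\lambda(D),V]\cdot\nabla F_t\big\|_2.$$
The Fourier transform of the commutator term is bounded by
$$C\int|\hat V(\omega-\omega')|\,|\lambda(\omega)-\lambda(\omega')|\,|\omega'|\,|\hat F_t(\omega')|\,d\omega'.$$
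For $|\omega'|\ge1$, we have
$$|\lambda(\omega)-\lambda(\omega')|\,|\omega'|\le C(1+|\omega-\omega'|)^{H+1}\lambda(\omega').$$
This follows from the mean value theorem if $|\omega-\omega'|\le|\omega'|/2$, and is immediate otherwise. For $|\omega'|<1$, we have $|\lambda(\omega)-\lambda(\omega')|\le C(1+|\omega-\omega'|)^H$ and
$$\int_{|\omega'|<1}|\omega'|\,|\hat F_t(\omega')|\,d\omega'\le C\|F_t\|_\varkappa\Big(\int_{|\omega'|<1}|\omega'|^{2-2H}d\omega'\Big)^{1/2}.$$
The last integral is finite because $h<2$. Since $\hat V$ decays rapidly, Young's inequality bounds the $L^2$ norm of the commutator term by $C\|F_t\|_\varkappa$. Gronwall's lemma proves (28).

Take $\varkappa=0$ for the fractional Brownian field and $\varkappa=1$ for the stationary field. Rescaling (28), used with the parameter $\Delta\varkappa$, gives $\|F\circ\theta_u^{\pm1}\|_\varkappa\le e^{Ct}\|F\|_\varkappa$. The spectral representation of $Y$ and duality give
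$$\operatorname{Var}\sum_xb_xY(\theta(x))=C\sup_{\|F\|_\varkappa\le1}\Big|\sum_xb_xF(\theta(x))\Big|^2.$$
In the fractional Brownian case, this formula requires $\sum b_x=0$. That is no restriction: the sample at the origin is zero, so it can be dropped from the data and given any coefficient.

Let $\Sigma_0$ and $\Sigma_1$ be the covariance matrices of the data under $\mathrm{id}$ and $\theta_u$. By the preceding bounds, the eigenvalues $\lambda_i$ of $\Sigma_0^{-1}\Sigma_1$ lie in $[e^{-2Ct},e^{2Ct}]$. Only $O((N\Delta)^d)$ sample points are moved, so $\Sigma_1-\Sigma_0$ has rank $O((N\Delta)^d)$. The divergence equals $\frac12\sum(\lambda_i-1-\log\lambda_i)$, which proves (27).

For $\Delta=N^{-d/(2\beta+d)}$, the divergence is at most $C\epsilon^2$, and Pinsker's inequality gives the pointwise bound. For $\Delta=(N^{-d}\log N)^{1/(2\beta+d)}$, choose at least $c\Delta^{-d}$ centers in $U$ with disjoint balls. The corresponding gradients are separated by $c\epsilon\Delta^{\beta-1}$ in sup norm. The divergences are at most $C\epsilon^2\log N$, which for small $\epsilon$ is less than one tenth of the logarithm of the number of centers. Fano's inequality ([15], Chapter 2) gives the uniform bound. $\square$

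**PROOF OF LEMMA C.2.** Under (G), $\phi(w)=w^2/10$ and there is nothing to prove. In the Lévy case,
$$\sigma_N^2+\int_{|z|\le1}z^2\,\bar\nu_N(dz)\le C,\qquad\bar\nu_N(|z|>x)\le Cx^{-\alpha}\quad(x\ge1).\tag{29}$$
The first bound follows from $A(\zeta)=N^d$. The tail vanishes for $x\ge\zeta$. For $1\le x<\zeta$, it is at most $2N^{-d}A(\zeta/x)$, and (8) applies. Since $\alpha<1$, (29) implies
$$\int\big[w^2z^2\mathbb 1_{|z|\le1}+\min(1,|wz|)\mathbb 1_{|z|>1}\big]\,\bar\nu_N(dz)\le C(|w|^\alpha+w^2).\tag{30}$$

We claim that
$$|w^j\psi^{(j)}(w)|\le C_j(|w|^\alpha+w^2).\tag{31}$$
For $j=0$, this follows from (29) and (30). For $j\ge1$, the jump part of $w^j\psi^{(j)}(w)$ is the integral against $\nu_N$ of
$$-(iwz)^je^{iwz}+\mathbb 1_{j=1}\,iwz\mathbb 1_{|z|\le1}.$$
Let $\chi_0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. If the first term is multiplied by $\chi_0(wz)$, the resulting expression is bounded by a multiple of the integrand in (30). In the remaining integral, which carries the factor $1-\chi_0(wz)$, we integrate by parts $j$ times. By (7), the result is at most $C\bar\nu_N(|wz|\ge1)$, which is again controlled by (30). This proves (31). The bounds on $\Phi$ follow because $|g|^\alpha+g^2$ is integrable.

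Next,
$$\phi(w)=\tfrac1{20}\sigma_N^2w^2\|g\|_2^2+\iint\Omega(wzg(t))\,\nu_N(dz)\,dt,$$
where
$$\Omega(x)=3\int_0^1(1-r)^2(1-\cos rx)\,dr=1-\frac{6(x-\sin x)}{x^3}.$$
We have $x\Omega'(x)=6P(x)/x^3$ with $P(x)=2x+x\cos x-3\sin x$. The function $P$ is positive on $(0,\infty)$, because
$$\Big(\frac{P(x)}{2+\cos x}\Big)'=\Big(\frac{1-\cos x}{2+\cos x}\Big)^2.$$
The function $x^3(2\Omega-x\Omega')$ vanishes at $0$ together with its derivative, and its second derivative is $6P$. Hence $0\le x\Omega'\le2\Omega$, which gives the upper bound in (25).

For the lower bound, put
$$A_0(\xi)=\xi^2\Big(\sigma^2+\int_{|z|\le1/\xi}z^2\,\nu(dz)\Big).$$
For $\lambda\ge1$, we have $A(\lambda\xi)\le\lambda^2A_0(\xi)+2A(\xi)$. Choosing $\lambda$ large in (8) gives $A_0\ge cA$ on $[1,\infty)$, a comparison known from [9]. Choose $g_*>0$ such that $\{g_*/2\le|g|\le g_*\}$ has positive measure. We have $x\Omega'(x)\ge cx^2$ for $|x|\le1$. Therefore, for large $N$ and $w\ge1/T$,
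$$w\phi'(w)\ge cN^{-d}A_0(g_*w\zeta)\ge c\,\frac{A(g_*w\zeta)}{A(\zeta)}\ge c\min(w^\alpha,w^2),$$
by (6) and (8). $\square$

**PROOF OF LEMMA C.3.** Fix $v$ and write $\pi_u(x)=N^{-d}K_\Delta(u-x)$. At most $Cn$ of these weights are nonzero, and each is at most $C/n$ in absolute value. Steps 1–3 treat the Lévy case. There, $\alpha q>d(d+2)$ and $n^{1/2}\ge N^{d/(d+2)}$, so
$$\zeta^{d/q}\le Cn^{1/2}N^{-c}.\tag{32}$$

We use the functions $b_z=\min(1,|z|\bar g)$ and the norm $[b]=\sum_{i\in\mathbb Z^d}\|b\|_{L^2(i+[0,1)^d)}$. Splitting a function $b$ over unit cubes shows that
$$\Big\|\sum_{j\in\mathbb Z^d}a_j\,b(\cdot-j)\Big\|_2\le[b]\Big(\sum_ja_j^2\Big)^{1/2}.\tag{33}$$
Since $q>d$, we have $[\bar g]<\infty$. Splitting the sums at the radius $C(1+|z|^{1/q})$ gives
$$[b_z]\le C\min(|z|,|z|^{d/q}),\qquad\sup_t\sum_{j\in\mathbb Z^d}b_z(t-j)\le C(1+|z|^{d/q}).\tag{34}$$

*Step 1: removal of negligible terms.* Up to a drift, $L=L_0+L_1$. The noise $L_0$ contains the Gaussian part and has Lévy measure $\chi\nu$, with only the jumps of size at most $1/\zeta$ compensated. The noise $L_1$ is an uncompensated compound Poisson noise. Define
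$$V(x)=\zeta\int g_x^1(N(y-x))\,L_0^\theta(dy),\qquad F(u,w)=\sum_x\pi_u(x)e^{iwV(x)}.$$
By (10), $\xi_NW_v=V+V'+V''$, where $V'$ collects the contributions of $g_x^2$ and $R$, and $V''$ is defined like $V$ with $L_1$ in place of $L_0$.

Let $\omega=N^{\max(\gamma,1)-\beta-1}$. By (12), the function $y\mapsto g_x^2(N(y-x))$ is bounded by $C\omega$ and supported in a fixed ball. Its integral against the centered version of $L_0^\theta$, divided by $\omega$, has bounded exponential moments. The maximum of these integrals over the grid is thus $O_P(\omega\log N)$. By (29), the mean of $L_0^\theta$ contributes to $V'$ at most
$$C\omega N^d\int_{1<|z|\le\zeta}|z|\,\nu_N(dz)\le C\omega N^d\zeta^{1-\alpha}\le C\omega N^{d/\alpha}.$$
The contributions of $L_1$ and $R$ to $V'$ are $O_P(\zeta\omega)$. Altogether,
$$\max_x|V'(x)|=O_P(\omega N^{d/\alpha}\log N)=O_P(N^{-\kappa}).$$

The term $V''$ involves only the finitely many jumps $z_i$ of $L_1$ in a fixed ball. By (32) and (34),
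$$\sup_u\sum_x|\pi_u(x)|\min(1,|V''(x)|)\le\frac Cn\sum_i\big(1+|\zeta z_i|^{d/q}\big)=O_P(n^{-1/2}).$$
Hence $\hat\varphi_v(u,w\xi_N)-F(u,w)=O_P(N^{-\kappa}+n^{-1/2})$, uniformly in $u$ and $w$.

*Step 2: expectation.* The Lévy–Khintchine formula gives
$$\mathbb Ee^{iwV(x)}=\exp\Big(-\int\psi(wg_x^1(t))\det J(x+t/N)\,dt\Big).$$
By (31) with $j=1$,
$$|\psi(y)-\psi(y')|\le C|y-y'|^\alpha+C|y-y'|(|y|+|y'|).$$
We replace $g_x^1$ by $g_x^0$ and $\det J(x+t/N)$ by $\det J(x)$. By (12), this changes the integral by at most
$$CN^{-\alpha}\int(1+|t|)(\bar g^\alpha+\bar g^2)\,dt.$$
The last integral is finite because $\alpha q>d+1$. Using (11), we obtain
$$\mathbb Ee^{iwV(x)}=\varphi(\ell_v(x),w)+O(N^{-\kappa}).\tag{35}$$
By Lemma C.2, the functions $x\mapsto\varphi(\ell_v(x),w)$ are bounded in $\mathbf C^\beta$, uniformly in $N$ and $w\le T$. By Poisson summation, the moments of $\pi_u$ in the variable $(u-x)/\Delta$ agree with those of $K$ up to $O(1/n)$. Taylor's formula then gives
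$$\mathbb EF(u,w)=\varphi(\ell_v(u),w)+O(\Delta^\beta+N^{-\kappa}+1/n).$$

*Step 3: fluctuations.* Put $\epsilon_v=|F-\mathbb EF|$. We show that
$$\operatorname{Prob}\{\epsilon_v(u,w)>yn^{-1/2}\}\le Ce^{-cy^2},\qquad0\le y\le\log N.\tag{36}$$
Real and imaginary parts are treated separately. After dilating space by $N$, the variable $V(x)$ is the integral of $g_x^1(\cdot-Nx)$ against a noise with characteristics $(\sigma_N^2,\nu_N)$ and bounded spatial density.

By (12) and (33), the covariance matrix of the Gaussian parts of the $V(x)$ has bounded operator norm. Conditionally on the jumps, $F$ is therefore a $Cn^{-1/2}$-Lipschitz function of a standard Gaussian vector. Let $\bar F$ be its conditional expectation. Gaussian concentration gives the tail bound in (36) for $F-\bar F$.

For $\bar F$, we use Wu's inequality ([17], Proposition 3.1). Let $\bar F$ be an integrable real functional of a Poisson process with $\sigma$-finite intensity, and let $D\bar F$ be its increment when one point is added. Suppose that $|D\bar F|\le B_1$ and that the integral of $|D\bar F|^2$ against the intensity is at most $B_2$. Then, for $r>0$,
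$$\operatorname{Prob}\{|\bar F-\mathbb E\bar F|>r\}\le2\exp\Big(-\frac r{2B_1}\log\Big(1+\frac{B_1r}{B_2}\Big)\Big).$$
In our case, adding the point $(t,z)$ changes $\bar F$ by at most $Cn^{-1}\sum_xb_z(t-Nx)$, where the sum has at most $Cn$ terms. Since $|z|\le\zeta$, (34) allows us to take $B_1=C\zeta^{d/q}/n$. By (33) and (34), the integral of the squared increment is at most
$$\frac Cn\int\min(z^2,|z|^{2d/q})\,\nu_N(dz).$$
Since $2d/q<\alpha$, (29) allows us to take $B_2=C/n$. For $r=yn^{-1/2}$ with $y\le\log N$, (32) gives $B_1r/B_2\to0$. This proves (36).

Since $F$ is bounded, (36) implies $\mathbb E\epsilon_v\le Cn^{-1/2}$. Moreover, $|\nabla_uF|\le C/\Delta$ and $|\partial_wF|\le C\max_x|V(x)|$. This maximum is $O_P(N^C)$, because $\mathbb EV(x)^2\le N^C$. Applying (36) on a net of polynomial size in $(u,w)$ gives the bound on $\sup\epsilon_v$.

*Step 4: condition* (G). Put $V=\xi_NW_v$ and $\varrho(y)=|y|^h\eta(y)$. The variables $V(x)$ are centered and jointly Gaussian, with
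$$\mathbb EV(x)V(x')=-\xi_N^2\sum_{l,l'}c_lc_{l'}\,\varrho\big(\theta(x+lv/N)-\theta(x'+l'v/N)\big).$$
For $x=x'$, this equals $2\ell_v(x)^h+O(1/N)$, so (35) holds with $\kappa=1$. The end of Step 2 and the Gaussian part of Step 3 then apply, provided that the covariance matrix of the $V(x)$ in a window has bounded operator norm. We check that its absolute row sums are bounded.

Let $r=|x-x'|\le2\Delta$. Each row has a bounded number of entries with $r<8p/N$, and these entries are bounded. For larger $r$, the derivative of order $m$ of
$$\tau\mapsto\varrho\big(\theta(x+\tau v)-\theta(x'+l'v/N)\big),\qquad0\le\tau\le p/N,$$
is $O(r^{h-m})$. This is understood as a weak derivative when $m=\beta+1$. Since $p\ge m$, the covariance is $O((Nr)^{h-m})$. In case (i), this is summable over the grid.

In case (ii), write $\varrho(y)=\eta(0)|y|^h+\varrho_1(y)$. The first term is treated as above with three derivatives. Since $\eta$ is even and twice continuously differentiable, $|\varrho_1'(y)|+|\varrho_1''(y)|\le C|y|^h$. Thus $\varrho_1$ contributes $O(N^{h-2}\Delta^h)$ to each entry and $O(N^{h-1}\Delta^{h+1})$ to each row sum. This tends to zero because $\Delta\le(\log N/N)^{1/5}$ and $h<3/2$. $\square$
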